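# Exact Limits of Importance-Weighted Loss Estimators for Combinatorial Bandits Beyond Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Maiti, Fan, Jamieson, Ratliff and Farina obtained efficient high-probability regret bounds for bandit shortest paths in directed acyclic graphs (DAGs). Their loss estimator is *local*: each selected coordinate is charged a fixed function of the total loss, divided by its selection probability. They asked whether their approach extends to every combinatorial set.

We determine exactly how far this estimator extends. Up to a linear change of encoding, a set admits a local estimator, under some sampling scheme, if and only if it is the solution set of a dynamic program. The smallest dimension of an extended representation with a local estimator equals the smallest number of comparisons in a dynamic program for the set.

We also prove unconditional lower bounds that allow arbitrary auxiliary bits. Rankings of $n$ items and spanning trees on $n$ vertices need $2^{\Theta(n)}$ bits, and Colonel Blotto with $N$ soldiers needs $\Omega(N^2)$ bits.

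## 1 Introduction

In a combinatorial bandit problem, a learner repeatedly picks an action $a_t$ from a set $\mathcal X\subseteq\{0,1\}^d$, such as a route, a ranking or an allocation. An adversary picks a loss vector $y_t$, and the learner sees only $\ell_t=\langle a_t,y_t\rangle\in[-1,1]$. Most algorithms turn this one number into an estimate of $y_t$.

For multi-armed bandits, it suffices to divide the observed loss by the probability of the chosen arm (Auer et al., 2002). Slightly enlarging the denominator then gives high-probability guarantees against adaptive adversaries (Neu, 2015). For general sets, the standard estimator inverts the second-moment matrix of the sampling distribution (Dani et al., 2007; Cesa-Bianchi and Lugosi, 2012). With it, Zimmert and Lattimore (2022) reached high-probability regret $O(\sqrt{dT\log|\mathcal X|})$, but their algorithm enumerates the actions.

Maiti et al. (2025) found that paths in a DAG need no matrix inversion. They add a bit for each vertex, charge $1+\ell_t$ to each selected edge and $1-\ell_t$ to each selected interior vertex, and divide by the selection probabilities. After some padding, this estimates the loss difference of any two paths without bias. Their Appendix C analyzes FTRL on any set with an estimator of this shape. The guarantee is of order at least $\sqrt{DT}$ when actions are encoded with $D$ bits. They treat six other domains by encoding them as DAGs, and they ask whether the approach covers all combinatorial sets.

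Nothing in that framework refers to a graph, and both the encoding and the sampling scheme may be chosen freely. We therefore study the following question:

> *Which combinatorial sets admit such an estimator, and how large must the encoding be for the others?*

### 1.1 Contributions and Techniques

We show that every set with a local estimator is affinely isomorphic to the solution set of a dynamic program, and that every dynamic program has such an estimator (Theorem 7). This determines the smallest dimension of an extended representation exactly.

We then prove lower bounds for rankings, spanning trees and Colonel Blotto (Theorem 9). They hold even if the estimator is unbiased only for the losses of the original problem. For perfect matchings in general graphs, we rule out small reductions to the framework even when the numerators depend on the action and the current iterate (Theorem 10). These results limit a method. They do not rule out efficient algorithms built on other estimators.

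| Reference | Representations considered | Result |
|---|---|---|
| Maiti et al. (2025) | DAGs | a local estimator exists |
| Fiorini and Pashkovich (2015) | uncapacitated flows | size lower bounds |
| Jerrum and Snir (1982) | dynamic programs | size lower bounds |
| **This paper** | all 0/1 encodings with a local estimator | classification and size lower bounds |

*Table 1: Earlier lower bounds assume a graph or circuit structure. Here the structure is deduced from unbiasedness.*

The classification has two steps. First, unbiasedness forces the sampler's covariance to be the inverse Hessian of $\sum_i c_ix_i\ln x_i$ for some constants $c_i$. A bit with mean $x_i$ has variance $x_i(1-x_i)$ under every sampler. Together these facts give a differential equation, whose solution is a product formula for the generating polynomial of $\mathcal X$.

Second, we compare irreducible factors in this formula. The comparison shows that every action has a *centroid*: a coordinate whose selection splits the remaining choices into small independent parts. So the estimator of Maiti et al. forces a version of their other main tool, the centroid decomposition. Centroids let us remove one binary choice at a time, which builds the dynamic program.

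## 2 Preliminaries

For $\mathcal X\subseteq\{0,1\}^d$, let $W$ be the span of the differences of its elements, and let $\dim\mathcal X=\dim W$. We discard coordinates that vanish on all of $\mathcal X$. Points of the relative interior $\operatorname{ri}\operatorname{co}(\mathcal X)$ then have positive coordinates. A loss $y$ is *admissible* if $|\langle a,y\rangle|\le1$ for all $a\in\mathcal X$.

**Assumption.** There is a vector $h$ with $\langle a,h\rangle=1$ for all $a\in\mathcal X$.

This holds for paths and for all sets in Section 4. Appending a constant bit enforces it for any set.

**Estimators.** A *bounded estimator* specifies a number $b<\infty$ and, for each $x\in\operatorname{ri}\operatorname{co}(\mathcal X)$, a distribution $p_x$ on $\mathcal X$ with mean $x$. It draws $a\sim p_x$, observes $\ell=\langle a,y\rangle$, and returns
$$\tilde y_i=\frac{a_i\,\phi_i(\ell;a,x)}{x_i},\qquad \phi_i\in[0,b].$$
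It must be *relatively unbiased*: for every such $x$ and every admissible $y$,
$$\mathbb E\langle z,\tilde y\rangle=\langle z,y\rangle\qquad\text{for all }z\in W.\tag{1}$$
This is the requirement in Appendix C of Maiti et al. (2025), imposed at every interior point. The estimator is *local* if each $\phi_i$ is a measurable function of $\ell$ alone, as theirs is. Randomized numerators can be replaced by their means.

**Lifts.** A *lift* of $\mathcal X$ with $D$ bits is a set $\mathcal Y\subseteq\{0,1\}^D$ together with a linear map $\Pi$ such that $\Pi(\mathcal Y)=\mathcal X$. The map may have negative entries and need not be injective. A lift inherits the assumption above.

**Dynamic programs.** A *dynamic program* has finitely many states, one of which is the root. Each state $v$ has a nonempty set $\delta^+(v)$ of rules. Each rule has a real output vector and a set of child states, and the child relation is acyclic.

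A *solution* chooses a rule at the root and, recursively, at every child of a chosen rule. We require that every state is reached by some solution, and that no solution reaches a state twice. The output of a solution is the sum of the outputs of its rules. The program *generates* the set of these outputs.

Minimizing a linear function by Bellman's recursion takes $r=\sum_v(|\delta^+(v)|-1)$ *comparisons*. Let $\operatorname{cmp}(\mathcal X)$ be the least $r$ among programs generating $\mathcal X$. DAGs are the case in which each rule has at most one child.

**General notations.** We write $[d]=\{1,\dots,d\}$ and $\lambda^a=\prod_i\lambda_i^{a_i}$, and $i\in a$ means $a_i=1$. The covariance matrix of $p_x$ is $\Sigma_x$. Let $\mathcal X_0=\mathcal X$ and $\mathcal X_i=\{a\in\mathcal X:a_i=1\}$. Their generating polynomials are $Z_i(\lambda)=\sum_{a\in\mathcal X_i}\lambda^a$.

## 3 Classification of Sets with Local Estimators

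Section 3.1 constructs the estimator for dynamic programs, and Sections 3.2 and 3.3 prove the converse. Section 3.4 weakens the unbiasedness requirement.

### 3.1 The Case of Dynamic Programs

Encode a solution by the indicators of its rules, the indicators of its states, and the complements of all these bits.

**Lemma 1.** *The encoded solution set has a local estimator with $b=2$. Its dimension is at most the number of comparisons.*

*Proof.* Every $x$ in the convex hull satisfies $x_v=\sum_{e\in\delta^+(v)}x_e$. Moreover, $x_v=1$ at the root, and otherwise $x_v$ is the sum of $x_e$ over the rules having $v$ as a child. Proceeding in topological order, all but one rule coordinate per state determine $x$ affinely. This proves the dimension bound.

Sample from the root downwards, choosing $e\in\delta^+(v)$ with probability $x_e/x_v$. The same equations show that the mean is $x$. Also,
$$p_x(a)=\prod_e x_e^{a_e}\prod_v x_v^{-a_v}.$$
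Differentiating $\sum_a p_x(a)\langle a,y\rangle=\langle x,y\rangle$ in a direction $z\in W$ gives
$$\mathbb E\Big[\ell\Big(\sum_e\frac{z_ea_e}{x_e}-\sum_v\frac{z_va_v}{x_v}\Big)\Big]=\langle z,y\rangle .$$
Take $\phi_e=1+\ell$, $\phi_v=1-\ell$, and $\phi=1$ on the complementary bits. The constant terms add the sum of all coordinates of $z$, which is zero. $\square$

### 3.2 From Unbiasedness to a Product Formula

We start with a property of all bounded estimators.

**Lemma 2.** *If $\mathcal X$ has a bounded estimator, then*
$$\operatorname{co}(\mathcal X)=\operatorname{aff}(\mathcal X)\cap\mathbb R^d_{\ge0}.\tag{2}$$

*Proof.* Otherwise, join a relative interior point to a nonnegative point of $\operatorname{aff}(\mathcal X)\setminus\operatorname{co}(\mathcal X)$. The segment leaves $\operatorname{co}(\mathcal X)$ at a point $x^\circ$ with positive coordinates. A supporting hyperplane and the vector $h$ give a loss $y$ that vanishes at $x^\circ$, takes values in $[0,1]$ on $\mathcal X$, and is not constant on $\mathcal X$.

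Let $x\to x^\circ$ through the relative interior. Since $\mathcal X$ is finite and $\langle x,y\rangle\to0$, the probability of observing a nonzero loss tends to zero. The estimates stay bounded. Hence their expectations under the losses $y$ and $0$ differ by $o(1)$. This contradicts (1) for any $z\in W$ with $\langle z,y\rangle\ne0$. $\square$

For local estimators, the covariance of the sampler is forced.

**Lemma 3.** *If $\mathcal X$ has a local estimator, there is $c\in W^\perp$ such that $H_x=\operatorname{diag}(c_i/x_i)$ satisfies*
$$\langle z,H_x\Sigma_xy\rangle=\langle z,y\rangle\tag{3}$$
*for all $x\in\operatorname{ri}\operatorname{co}(\mathcal X)$, $z\in W$ and $y\in\mathbb R^d$.*

*Proof.* Let $\rho$ be a smooth probability density with compact support in $(-1/2,1/2)$. For $y$ near zero, apply (1) to $y+uh$ and average over $u\sim\rho$. Since $h\perp W$, identity (1) remains true with $\phi_i$ replaced by the smooth function $\bar\phi_i(s)=\int\phi_i(s+u)\rho(u)\,du$.

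Put $c_i=\bar\phi_i'(0)$. Differentiating at $y=0$ gives, for all $y$,
$$\sum_i\frac{c_iz_i}{x_i}\,\mathbb E[a_i\langle a,y\rangle]=\langle z,y\rangle .$$
Taking $y=h$ shows that $\langle c,z\rangle=0$. Subtracting $\langle c,z\rangle\langle x,y\rangle$ from the left side then gives (3). $\square$

**Lemma 4.** *If $\mathcal X$ has a local estimator, then for all $a\in\mathcal X$ and $\lambda\in\mathbb R^d_{>0}$,*
$$\frac{\lambda^a}{Z_0(\lambda)}=\prod_{i\in a}\Big(\frac{Z_i(\lambda)}{Z_0(\lambda)}\Big)^{c_i}.\tag{4}$$

*Proof.* Let $F(x)=\sum_ic_ix_i\ln x_i$. This function is continuous on $\operatorname{co}(\mathcal X)$, vanishes on $\mathcal X$, and has Hessian $H_x$. The range of $\Sigma_x$ lies in $W$. So (3) says that $\Sigma_x$ is invertible on $W$, with inverse equal to the Hessian of $F$ restricted to $W$. In particular, $F$ is strictly convex on the relative interior. Define
$$\Psi(\theta)=\max_{x\in\operatorname{co}(\mathcal X)}\big(\langle\theta,x\rangle-F(x)\big).$$

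We first show that the maximum is not attained at a boundary point $x^\circ$. Choose a supporting loss $y$ at $x^\circ$ as in Lemma 2. Let $x^\circ+z$ be a relative interior point, and put $\gamma=\langle z,y\rangle>0$. At $x=x^\circ+tz$ we have $y^\top\Sigma_xy\le\langle x,y\rangle=t\gamma$. By Cauchy–Schwarz,
$$z^\top H_xz\ge\frac{\gamma^2}{y^\top\Sigma_xy}\ge\frac\gamma t .$$
Thus the derivative of $F(x^\circ+tz)$ tends to $-\infty$ as $t\downarrow0$, and $x^\circ$ is not a maximizer.

The maximizer $x=x(\theta)$ is therefore unique and satisfies $\theta-\nabla F(x)\perp W$. By the implicit function theorem, $\Psi$ is smooth, with $\nabla\Psi=x$ and $\nabla^2\Psi=\Sigma_x$. Since $(\Sigma_x)_{ii}=x_i(1-x_i)$,
$$\partial_i^2e^\Psi=\big(x_i(1-x_i)+x_i^2\big)e^\Psi=\partial_ie^\Psi .$$
Hence $e^\Psi$ is affine in each variable $\lambda_i=e^{\theta_i}$, and $e^\Psi=\sum_{a\in\{0,1\}^d}w_a\lambda^a$ for some real coefficients.

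To find $w_a$, take $\theta=t(2a-\mathbf 1)$ and let $t\to\infty$:
$$w_a=\lim_{t\to\infty}e^{\Psi(\theta)-\langle\theta,a\rangle}=\lim_{t\to\infty}\exp\max_{x\in\operatorname{co}(\mathcal X)}\big(-t\|x-a\|_1-F(x)\big).$$
The limit is $1$ if $a\in\mathcal X$ and $0$ otherwise. So $e^\Psi=Z_0$ and $x_i=Z_i/Z_0$. Finally, the optimality condition and $c\perp W$ give, for $a\in\mathcal X$,
$$\langle\theta,a\rangle-\Psi(\theta)=\langle\theta,a-x\rangle+F(x)=\sum_{i\in a}c_i\ln x_i .$$
Exponentiating proves (4). $\square$

### 3.3 Recovering the Dynamic Program

The irreducible factors of a multi-affine polynomial use disjoint sets of variables. Call such a factor $f$ a *block* if it is not a multiple of a single variable, and let $V(f)$ index its variables.

The support of the polynomial is then a *product set* whose *parts* are the sets $V(f)$. This means that the nonconstant coordinates are exactly those in the parts, and that the values on different parts can be combined freely. Given a probability vector $\mu$ on the variables, call the polynomial or the product set *$\mu$-balanced* if every part has weight at most $1/2$.

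**Lemma 5 (centroid identity).** *Let $Q_0$ and $Q_i$, $i\in I$, be multi-affine polynomials that are positive on a nonempty open subset of the positive orthant. Suppose that on this set*
$$\lambda^s/Q_0=C\prod_{i\in I}(Q_i/Q_0)^{c_i}$$
*for some monomial $\lambda^s$ and constant $C$. If $Q_0$ is not $\mu$-balanced, then*
$$\sum_{i\in I:\ Q_i\text{ is }\mu\text{-balanced}}c_i=1 .$$

*Proof.* Suppose that $\sum_f\epsilon_f\ln|f|$ is constant on an open set, where the $f$ are pairwise nonproportional irreducible polynomials. Differentiate in a variable $\lambda_j$ of one of them, $f_0$, and clear denominators. Then $f_0$ divides $\epsilon_{f_0}(\partial_jf_0)\prod_{f\ne f_0}f$, which forces $\epsilon_{f_0}=0$.

We may therefore compare exponents in the given formula. For each block $f$,
$$-\mathbb 1[f\mid Q_0]=\sum_{i\in I}c_i\big(\mathbb 1[f\mid Q_i]-\mathbb 1[f\mid Q_0]\big).$$
Sum this over the blocks of weight greater than $1/2$. An unbalanced polynomial has exactly one such block, and a balanced one has none. The identity follows. $\square$

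Under (4), it follows that for every $a\in\mathcal X$ and every $\mu$ there is a balanced $Z_m$ with $a\in\mathcal X_m$, where possibly $m=0$. We call $m$ a *centroid* of $a$. The next lemma uses centroids to isolate one binary choice.

**Lemma 6.** *Suppose that $|\mathcal X|\ge2$ and that (2) and (4) hold. There are coordinates $j,j'$ and a vector $z$ such that $\mathcal X'=\{u\in\mathcal X:u_j=0\}$ spans a facet of $\operatorname{co}(\mathcal X)$ and*
$$\mathcal X=\mathcal X'\cup\{u+z:\ u\in\mathcal X',\ u_{j'}=1\}.$$

*Proof.* By (2), every facet is cut out by an equation $x_j=0$. Let $J$ contain one such coordinate for each facet. We use three standard facts.

1. If $j\in J$ and $\emptyset\ne\mathcal X_m\subseteq\mathcal X_j$, then $\mathcal X_m=\mathcal X_j$, because facets are maximal proper faces.
2. For distinct $a,a'\in\mathcal X$, some $j\in J$ has $a_j=1$ and $a'_j=0$, because a vertex is the intersection of the facets containing it.
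3. A point of $\operatorname{aff}(\mathcal X)$ that is nonnegative on $J$ lies in $\operatorname{co}(\mathcal X)$.

Among the blocks of the nonzero polynomials $Z_0,\dots,Z_d$, choose $f$ with $|V(f)|$ smallest, and say $f\mid Z_i$. We claim that each $a\in\mathcal X_i$ has at most one $1$ in $J\cap V(f)$.

Suppose it has two, at $j_1$ and $j_2$. Let $\mu$ be uniform on $\{i,j_1,j_2\}\setminus\{0\}$, and let $m$ be a centroid of $a$. Each block of $Z_m$ contains at most one of these indices. The set $\mathcal X_m$ differs from one of $\mathcal X_{j_1}$ and $\mathcal X_{j_2}$, say the first. By fact 1, coordinate $j_1$ is not constant on $\mathcal X_m$. So $j_1\in V(g)$ for a block $g$ of $Z_m$, and $i,j_2\notin V(g)$.

Let $Q$ be the generating polynomial of $\mathcal X_i\cap\mathcal X_m$. It is nonzero because this set contains $a$. Since $i\notin V(g)$, we have $g\mid Q$. On the other hand, $Q$ arises from $Z_i=f\cdot(Z_i/f)$ by deleting monomials from at most one of the two factors. It is therefore a polynomial in the variables $V(f)$ times a polynomial in the other variables. As $g$ is irreducible and involves $j_1$, we get $V(g)\subseteq V(f)\setminus\{j_2\}$. This contradicts the choice of $f$ and proves the claim.

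Now take distinct $a,a'\in\mathcal X_i$ that agree outside $V(f)$, and put $z=a-a'$. By the claim and fact 2, there are $j,j'\in J$ with $z_j=1$ and $z_{j'}=-1$, and $z$ vanishes on the rest of $J$.

If $u\in\mathcal X$ has $u_j=1$, then $u-z\in\operatorname{co}(\mathcal X)$ by fact 3. Its coordinates in $J$ are integers, hence zero or one. Fact 2 then shows that $u-z\in\mathcal X$. Its coordinate $j$ is $0$ and its coordinate $j'$ is $1$. In the same way, $u_{j'}=1$ implies $u+z\in\mathcal X$. $\square$

**Theorem 7.** *If $\mathcal X$ has a local estimator, then it is generated by a dynamic program with exactly $\dim\mathcal X$ comparisons, whose output map is an affine isomorphism from the solution set onto $\mathcal X$. Consequently, for every $\mathcal X$,*
$$\min\{\dim\mathcal Y:\ \mathcal Y\text{ is a lift of }\mathcal X\text{ with a local estimator}\}=\operatorname{cmp}(\mathcal X).$$

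*Proof.* We construct the program for every set satisfying (2) and (4), by induction on the dimension. A single point needs one rule. Otherwise apply Lemma 6. The set $\mathcal X'$ satisfies (2) because it spans a face, and it satisfies (4) by letting $\lambda_j\to0$. So it is generated by a program with $\dim\mathcal X-1$ comparisons.

We next identify the rules responsible for coordinate $j'$. Let $\gamma_e$ be coordinate $j'$ of the output of rule $e$. Let $m_v$ be the least total of $\gamma$ over the partial solutions started at $v$. For $e\in\delta^+(v)$, put
$$\gamma'_e=\gamma_e+\sum_{v'\text{ child of }e}m_{v'}-m_v,$$
omitting the last term if $v$ is the root. By telescoping, every solution has the same total under $\gamma'$ as under $\gamma$, and this total is $0$ or $1$.

At the root, $\gamma'_e$ is the total of a solution. Elsewhere it is nonnegative and is the difference between the totals of two solutions that agree outside the part started at $v$. Hence $\gamma'_e\in\{0,1\}$. A solution with output $u$ therefore uses exactly $u_{j'}$ rules with $\gamma'_e=1$.

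Add a new state as a child of all these rules. Give it two childless rules, with outputs $0$ and $z$. No solution reaches it twice. By Lemma 6 the new program generates $\mathcal X$, and it has one more comparison. This completes the induction.

By Lemma 1, the solution set has dimension at most $\dim\mathcal X$. The output map is linear and onto $\mathcal X$, so it is an affine isomorphism.

For the last statement, Lemma 1 gives a lift of dimension at most $\operatorname{cmp}(\mathcal X)$. Conversely, given a lift $\mathcal Y$ with a local estimator, apply $\Pi$ to the outputs of its program. The result generates $\mathcal X$ with $\dim\mathcal Y$ comparisons. $\square$

### 3.4 Relaxing the Unbiasedness Requirement

The reductions of Maiti et al. use estimators that are relatively unbiased for all admissible losses on the lift. However, a learner using a lift only faces losses of the form $\Pi^\top y$. Call a local estimator on a lift *weak* if (1) is required only for these losses. This allows arbitrary auxiliary bits that carry no loss of their own. Centroids still exist in this setting.

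**Theorem 8.** *Suppose that $\mathcal X$ has a lift with $D$ bits and a weak local estimator. Then there is a family of at most $D+1$ product sets contained in $\mathcal X$ with the following property. For every $s\in\mathcal X$ and every probability vector $\mu$ on $[d]$, some $\mu$-balanced member of the family contains $s$.*

The proof is in Appendix B. Its additional difficulty is that $F$ may now be nonconvex and may have a singular Hessian.

## 4 Applications

| Combinatorial set | Regret of Zimmert and Lattimore (2022) | Bits necessary | Bits sufficient |
|---|---|---|---|
| Rankings of $n$ items | $n^{3/2}\sqrt T$ | $\Omega(2^n/\sqrt n)$ | $O(n2^n)$ |
| Spanning trees of $K_n$ | $n^{3/2}\sqrt T$ | $2^{\Omega(n)}$ | $O(n^23^n)$ |
| Colonel Blotto, $K\ge3$ battlefields | $K\sqrt{NT}$ | $\Omega(N^2)$ | $O(KN^2)$ |

*Table 2: Sizes of lifts with a local estimator. The regret column omits logarithmic factors.*

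The upper bounds follow from Lemma 1. For rankings, a state is the set of items already placed. For spanning trees, a state is a vertex set, and a rule splits it in two and chooses an edge between the two sides. For Colonel Blotto, a state is a battlefield and the number of soldiers left.

**Theorem 9.** *Suppose that $\mathcal X$ has a lift with $D$ bits and a weak local estimator.*

- *(a) If $\mathcal X$ is the set of $n\times n$ permutation matrices, then $D+1\ge\binom n{\lfloor n/2\rfloor}$.*
- *(b) If $\mathcal X$ is the set of spanning trees of $K_n$, then $D\ge2^{\Omega(n)}$.*
- *(c) If $\mathcal X$ is the set of allocations of $N$ soldiers to $K\ge3$ battlefields, with one bit per battlefield and soldier count, then $D+1\ge\binom{N+2}2$.*

*Proof.* We use the family from Theorem 8. If a linear function is constant on a product set, then so is its restriction to each part.

(a) Given $s$, let $\mu$ be uniform on its $n$ ones, and let $\mathcal R\ni s$ be balanced. Each part has constant row and column sums on $\mathcal R$. The $j$-th part therefore matches a fixed set of $n_j\le n/2$ rows to a fixed set of columns, and $\sum_jn_j\le n$. By log-convexity of the factorial,
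$$|\mathcal R|\le\prod_jn_j!\le\lfloor n/2\rfloor!\,\lceil n/2\rceil! .$$
At most $D+1$ such sets cover all $n!$ permutations.

(b) Let $n\ge20$, let $\mu$ be uniform on the edges of $K_n$, and let $\mathcal R$ be balanced. Group its parts and its constant edges into two classes, red and blue, each containing at least a third of the edges. This is possible because each item has weight at most $1/2$.

For each vertex $v$ there is a color $\chi(v)$ such that every tree in $\mathcal R$ has an edge of that color at $v$. Otherwise, the red edges of one tree and the blue edges of another would form a member of $\mathcal R$ in which $v$ is isolated.

Call a vertex *mixed* if it has at least $n/20$ edges of each color in $K_n$. Let $A$ be the set of vertices with fewer than $n/20$ blue edges, and $B$ the set with fewer than $n/20$ red edges. Counting the edges between them gives $|A||B|\le(|A|+|B|)n/20$. So one of them, say $B$, has size at most $n/10$. Summing blue degrees gives
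$$n(n-1)/3\le n^2/20+(n-|A|)n .$$
Hence at least $(n-1)/3-3n/20\ge n/6$ vertices are mixed.

Draw a random tree as follows. Form a core consisting of vertex $1$ and each other vertex independently with probability $1/2$. Join the core by a path, and attach each remaining vertex to an independent uniform core vertex.

By Chernoff bounds, two events hold with probability $1-2^{-\Omega(n)}$: at least $n/15$ mixed vertices lie outside the core, and every mixed vertex has at least $n/50$ edges of each color into the core. Given such a core, each mixed vertex $v$ outside it independently misses the color $\chi(v)$ with probability at least $1/50$. So the tree lies in $\mathcal R$ with probability $2^{-\Omega(n)}$. The balanced sets cover all trees, which proves the bound.

(c) Consider the $\binom{N+2}2$ allocations that use only the first three battlefields. For such an $s$, let $\mu$ be uniform on its three ones in those battlefields, and let $\mathcal R\ni s$ be balanced.

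Each part has a constant number of ones in each battlefield, so it controls a fixed set of battlefields. The total number of soldiers on these is also constant. By balance, a part controls at most one of the first three battlefields. Battlefields controlled by no part are constant on $\mathcal R$. Hence $s$ is the only allocation in $\mathcal R$ that uses only the first three battlefields, and different choices of $s$ need different sets. $\square$

Maiti et al. ask for an efficient Colonel Blotto algorithm with regret $\tilde O(K\sqrt{NT})$. By part (c), the guarantee of their framework with a local estimator is at least of order $N\sqrt T$, whatever the encoding. Their Appendix E.5 counts $O(K^2N)$ edges in the Blotto DAG, but the edge set defined there has size $\Theta(KN^2)$. Part (c) shows that no other DAG avoids the quadratic dependence on $N$.

Our last result does not require locality. Rothvoss (2017) proved that, for even $n$, every polytope projecting linearly onto the perfect matching polytope of $K_n$ has $2^{\Omega(n)}$ facets.

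**Theorem 10.** *Every lift of the perfect matchings of $K_n$ that has a bounded estimator uses $2^{\Omega(n)}$ bits, for any value of $b$.*

*Proof.* By Lemma 2, the convex hull of a lift with $D$ bits has at most $D$ facets. Apply Rothvoss's theorem. $\square$

## 5 Conclusion and Future Work

We showed that local estimators exist exactly for dynamic programs. In particular, polynomial-size encodings with a local estimator do not exist for rankings or spanning trees, although linear optimization over both is easy.

Three questions remain. First, do rankings have a small bounded estimator whose numerators vary with the iterate? Theorem 9 does not cover this case, and the argument for Theorem 10 does not apply to rankings. Second, does Theorem 9 survive an inverse-polynomial bias in (1)? Third, can weak local estimators be much smaller than dynamic programs?

## A Related Works

**Combinatorial Bandits.** Ito et al. (2025) carried the estimator of Maiti et al. over to episodic MDPs. Bacchiocchi et al. (2026) answered the $m$-set question of Maiti et al. with an estimator based on matrix inversion. Wei (2026) obtained $\sqrt T$ regret on general action sets by following the perturbed leader. Lemma 1 extends the DAG estimator directly, using the likelihood-ratio identity (Williams, 1992). Our contribution is the converse.

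**Dynamic Programs.** The polytope in Lemma 1 is that of Martin et al. (1990), and Rahmanian and Warmuth (2017) studied full-information learning over dynamic programs. Counting balanced product sets is a classical method for monotone circuits. The count in Theorem 9(a) follows the permanent bound of Jerrum and Snir (1982), and part (c) parallels the convolution bound of Schnorr (1976). For spanning trees, Jerrum and Snir proved an exponential circuit bound in the directed case, and Jukna and Seiwert (2019) proved $2^{\Omega(\sqrt n)}$ in the undirected case. Fiorini and Pashkovich (2015) ruled out small flow formulations of matchings, and hence small DAG lifts of rankings.

**Algebraic Statistics.** Formula (4) expresses a maximum-likelihood distribution as a product of powers of its marginals. Such expressions, called Horn uniformizations, describe the models with rational maximum-likelihood estimates (Huh, 2014; Duarte et al., 2021). Combinatorial classifications are known for particular families, such as quasi-independence models (Coons and Sullivant, 2021). Our proofs do not use these results.

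## B Omitted Details from Section 3.4

We prove Theorem 8. Let $(\mathcal Y,\Pi)$ be the lift, and let $W$ now be the direction space of $\mathcal Y$. Write $\pi_k$ for the $k$-th row of $\Pi$, and $\bar x=\Pi x$.

The proof of Lemma 3, applied to the losses $\Pi^\top y$, gives $c\perp W$. It also shows that $v=\Sigma_x\pi_k$ solves
$$v\in W,\qquad H_xv-\pi_k\in W^\perp.\tag{5}$$
The solutions of (5) form a coset of $\mathcal N_x=\{z\in W:H_xz\in W^\perp\}$. For $z\in\mathcal N_x$ we have $\langle\pi_k,z\rangle=\langle v,H_xz\rangle=0$, so $\pi_k\perp\mathcal N_x$. Since $\langle\pi_k,a\rangle$ is a bit, every solution satisfies
$$\langle\pi_k,v\rangle=\bar x_k(1-\bar x_k).\tag{6}$$

Choose a relative interior point at which $\dim\mathcal N_x$ is smallest, and a complement $L$ of that kernel in $W$. Let $\mathcal G$ be the set of $x\in\operatorname{ri}\operatorname{co}(\mathcal Y)$ at which the form $H_x$ is nondegenerate on $L$. It is the complement of the zero set of a nonzero rational function, so it is open and dense. On $\mathcal G$ we have $W=L\oplus\mathcal N_x$. Thus (5) has a unique solution $v^k(x)\in L$, which is rational in $x$ by Cramer's rule.

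**Step 1: a local conjugate function.** Fix $x\in\mathcal G$, and consider the map
$$(x',u)\mapsto\theta'=(c_i\ln x'_i)_i+u\qquad\text{on }\mathcal G\times W^\perp .$$
Its differential has image $H_{x'}W+W^\perp=\mathcal N_{x'}^\perp$, so its rank is constant. By the rank theorem, a neighborhood of $(x,0)$ maps onto a manifold $\Theta$ with connected fibers. We say that $x'$ *lies over* $\theta'$. Let $\theta$ be the image of $(x,0)$.

Put $\Psi=\langle u,x'\rangle$. Since $c$ and $u$ are orthogonal to $W$, we have $d\Psi=\langle x',d\theta'\rangle$. So $\Psi$ is constant on fibers and defines a smooth function on $\Theta$, with $\Psi(\theta)=0$.

Each $\pi_k$ is tangent to $\Theta$ everywhere, so $\Theta$ is locally invariant under translation by $\pi_k$. The derivative of $\Psi$ along $\pi_k$ is $\bar x'_k$. A curve $x'$ lying over a line with velocity $\pi_k$ has a velocity that solves (5). By (6), the second derivative of $\Psi$ is therefore $\bar x'_k(1-\bar x'_k)$. As in Lemma 4,
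$$Z(\theta',\lambda):=\exp\Psi(\theta'+\Pi^\top\ln\lambda)$$
is multi-affine in $\lambda\in\mathbb R^d$ near $\mathbf 1$.

Write $Q_0(\lambda)=Z(\theta,\lambda)=\sum_{s\in\{0,1\}^d}w_s(x)\lambda^s$. Then $\sum_sw_s(x)=1$ and $\sum_sw_s(x)s=\bar x$.

All higher derivatives of $\Psi$ along the $\pi_k$ are obtained by applying the rational vector fields $v^k$ to the coordinates of $\bar x'$. The coefficients of $Z(\theta',\cdot)/Z(\theta',\mathbf 1)$ are fixed polynomials in these derivatives. Hence each $w_s$ is a rational function, regular on $\mathcal G$, and these coefficients equal $w_s(x')$ for any $x'$ over $\theta'$. In particular,
$$w_s(x')=w_s(x)\lambda^s/Q_0(\lambda)\qquad\text{if }x'\text{ lies over }\theta+\Pi^\top\ln\lambda.\tag{7}$$

**Step 2: the product formula.** Translation preserves tangent spaces. So the kernel equals $\mathcal N_x$ at every point over $\theta+\Pi^\top\ln\lambda$, and these points form an open subset of a coset $A_\lambda$ of $\mathcal N_x$. The condition of lying over a given point is analytic in $x'$. Hence, for $\lambda$ near $\mathbf 1$, every point of $A_\lambda$ near $x$ lies over $\theta+\Pi^\top\ln\lambda$.

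Let $\xi(\lambda)$ be the point of $A_\lambda$ whose orthogonal projection onto $\mathcal N_x$ equals that of $x$. For $\tau\in\mathcal N_x^\perp$, differentiation along $\Theta$ gives
$$\partial_\tau Z(\theta,\lambda)=Q_0(\lambda)\langle\tau,\xi(\lambda)\rangle .$$
Thus each $Q_i:=Q_0\,\xi_i$, for $i\in[D]$, is a linear combination of $Q_0$ and such derivatives, and is multi-affine.

We have $\theta+\Pi^\top\ln\lambda=(c_i\ln\xi_i)_i+u$ with $u\perp W$. For $a\in\mathcal Y$, also $\langle u,a\rangle=\langle u,\xi\rangle=\ln Q_0$. Taking the inner product with $a$ gives
$$\lambda^{\Pi a}/Q_0=e^{-\langle\theta,a\rangle}\prod_{i\in a}(Q_i/Q_0)^{c_i}.\tag{8}$$

**Step 3: the supports.** Let $g$ be an affine function that is nonnegative on $\mathcal X$. For a binary string $\sigma$ of length at most $d$, put
$$\omega_\sigma(x)=\sum_{s\text{ beginning with }\sigma}g(s)w_s(x).$$
We show by induction on the length that $\omega_\sigma\ge0$ throughout $\mathcal G$. For the empty string, $\omega_\sigma(x)=g(\bar x)\ge0$.

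Let $\sigma$ have length $k-1$. Reweight $p_x$ by $t^{\langle\pi_k,a\rangle}$, where $t>0$. The new mean is
$$x(t)=x+\frac{t-1}{1+(t-1)\bar x_k}\,\Sigma_x\pi_k .$$
It lies in the relative interior, because the support has not changed.

Take $\lambda_k=t$ and all other entries of $\lambda$ equal to $1$. Then $Q_0=1+(t-1)\bar x_k$ and each $Q_i$ is affine in $t$. So $\xi(\lambda)$ has the same form as $x(t)$, with $\Sigma_x\pi_k$ replaced by some solution of (5). Hence $x(t)\in A_\lambda$. For $t$ near $1$, equation (7) gives
$$\omega_\sigma(x(t))=\frac{\omega_{\sigma0}(x)+t\,\omega_{\sigma1}(x)}{1+(t-1)\bar x_k}.$$
Both sides are rational in $t$, and $x(t)\in\mathcal G$ for all but finitely many $t>0$. By the induction hypothesis, the numerator is nonnegative for all these $t$. Letting $t\to0$ and $t\to\infty$ completes the induction.

We have shown that $g(s)w_s\ge0$ for every $s$. Taking $g=1$ gives $w_s\ge0$. For $s\notin\mathcal X$, a function $g$ separating $s$ from $\mathcal X$ gives $w_s\equiv0$. The coefficient of such a $\lambda^s$ vanishes in every $Z(\theta',\cdot)$, so every $Q_i$ is supported in $\mathcal X$.

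For $s\in\mathcal X$ we have $w_s(x)\ge1-\|\bar x-s\|_1$, so the rational function $w_s$ is not identically zero. Fix $x\in\mathcal G$ at which none of these finitely many functions vanishes. Then the support of $Q_0$ is exactly $\mathcal X$.

**Step 4: the cover.** Our family consists of the supports of $Q_0,\dots,Q_D$. Fix $\mu$. If $Q_0$ is balanced, there is nothing to prove. Otherwise let $I$ be the set of $i\in[D]$ for which $Q_i$ is balanced. By (8) and Lemma 5, $\sum_{i\in I}c_ia_i=1$ for all $a\in\mathcal Y$. The same equation holds at $\xi(\lambda)\in\operatorname{aff}(\mathcal Y)$, so
$$Q_0=\sum_{i\in I}c_iQ_i .$$
Every $s\in\mathcal X$ is in the support of $Q_0$, and hence in the support of a balanced $Q_i$. $\square$
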